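# Vanishing Gradients Keep Recurrent Models Feed-forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Hardt proved that contractive recurrent models have feed-forward approximations. Their unconstrained trained models were not contractive, but had gradients that vanished on average throughout training. They conjectured that trained models are approximable regardless. We prove this for every smooth recurrent model that starts from a stable initialization and whose state-to-state gradients decay exponentially on average over the data and the training path. The context needed is independent of the sequence length. The data may be arbitrarily dependent, and no contraction is required at states the data does not visit. From an unstable initialization, such training adds only a finite window of context to what the initial model remembers. The mean is the exact threshold: the theorem fails for every lower moment. It also fails if gradients vanish only at the end of training.

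## 1 Introduction

Recurrent models can in principle remember their inputs forever, yet they can often be replaced by models with finite context. Miller and Hardt [8] explained this for *stable* models, whose state-transition map is a contraction.

Every unconstrained model in their experiments violated that assumption. These models could still be truncated, and their gradients, averaged over the data, vanished with the time lag throughout training. This led to their closing conjecture that recurrent networks trained in practice always have feed-forward approximations.

Vanishing gradients, however, do not make a model forget. Consider the latch of Bengio, Simard and Frasconi [1],
$$h_t=\tanh(4h_{t-1}+x_t),\qquad h_0=0,\quad x_t\in\{-1,1\}.$$
Here $|h_t|\ge 3/4$ for $t\geq1$, and $|\partial h_{t+i}/\partial h_t|\le 6\cdot 3^{-i}$ on every input sequence. Yet the sign of $h_t$ equals $x_1$ forever. Gradients describe nearby trajectories, whereas memory concerns distant ones. This leaves a basic question.

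> *Can a recurrent model acquire long-term memory while its gradients vanish?*

We prove that it cannot. Two histories that the initial model fails to distinguish are, after a bounded number of further inputs, also indistinguishable to the trained model. The latch is a legitimate model, but every path to it from a stable initialization passes through weights at which the mean gradient stops vanishing.

### 1.1 Contributions

1. We replace contractivity by a bound on the mean gradient along the training path. Under this bound and a stable initialization, the trained model has a feed-forward approximation. For stationary data, plain truncation works. The result covers tanh networks, GRUs and LSTMs with arbitrary bounded weights.
2. For an arbitrary initialization, we show that the trained state is approximately a function of the untrained state and the recent inputs.
3. We extend the approximation to training by stochastic gradient descent, including constant step sizes.
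4. We show that no moment below the first suffices, and that the context must depend polynomially on the path length and the inverse failure probability.

## 2 Recurrent Models with Vanishing Gradients

### 2.1 Defining vanishing gradients

A recurrent model evolves according to
$$h_t=\phi_w(h_{t-1},x_t),\qquad h_0=0,\qquad 1\le t\le T.$$
States lie in a convex set $\mathcal H\subseteq\mathbb R^n$ that contains $0$ and is preserved by $\phi$. Weights lie in a convex set $\Theta$. The inputs are random vectors with an arbitrary joint law, and $\phi$ is measurable. Norms are Euclidean or spectral.

We assume throughout that the model is *$L$-regular* for some $L\ge3$. This means that $\phi$ is continuously differentiable in $(h,w)$, that $\partial_h\phi$ and $\partial_w\phi$ have norm at most $L$, and that each changes by at most $L(\|h-h'\|+\|w-w'\|)$ between $(h,w)$ and $(h',w')$.

A *training path of length $\ell\ge1$* is an $\ell$-Lipschitz map $w:[0,1]\to\Theta$. The iterates of any optimizer, joined by line segments, form such a path. We fix the path and take expectations over the inputs. Write $h_t(s)$ for the state under weights $w(s)$, and set
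$$A_t(s)=\partial_h\phi_{w(s)}(h_{t-1}(s),x_t),\qquad J_{a,b}(s)=\frac{\partial h_b}{\partial h_a}=A_b(s)\cdots A_{a+1}(s),$$
with $J_{a,a}=I$. These are the matrices applied by backpropagation.

**Definition 1.** Let $C,\tau\ge1$ and $p>0$. The path has *$(C,\tau)$-vanishing gradients of order $p$* if
$$\Big(\int_0^1\mathbb E\,\|J_{a,b}(s)\|^p\,ds\Big)^{1/p}\le Ce^{-(b-a)/\tau}\qquad\text{for all }0\le a\le b\le T.$$
When no order is mentioned, $p=1$.

We call weights $w$ *stable* if $\phi_w$ is $e^{-1/\tau}$-contractive in $h$ and $\|\phi_w(0,x)\|\le L$ for all $x$. We call the inputs *stationary* if any two blocks of consecutive inputs of equal length have the same law.

### 2.2 Examples

**Common architectures.** With bounded inputs and weights, tanh networks and GRUs are regular on $[-1,1]^n$. LSTMs are regular once the cell coordinates are restricted to $|c_i|\le 1/(1-f_{\max})$, where $f_{\max}<1$ bounds the forget gates. Stacks of these layers are also regular. Networks with ReLU recurrences are not covered.

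**A fixed corpus.** A uniformly random window of a corpus, read cyclically, is stationary. Our results therefore apply to the training set itself.

**Unstable models.** A path of stable weights satisfies Definition 1 with $C=1$, but the definition allows much more. Let $h_t=\tanh(wh_{t-1}+x_t)$ with independent $x_t\sim\mathcal N(0,\sigma^2)$. Since $\int\tanh'=2$, the conditional mean of $|A_t|$ given the past is at most $|w|\sqrt{2/\pi}/\sigma$. Hence $\mathbb E|J_{a,b}|\le 0.8^{\,b-a}$ for all $|w|\le\sigma$, however large $\sigma$ is.

## 3 Models Trained with Vanishing Gradients Have Feed-forward Approximations

### 3.1 Truncated models and runs

As in [8], a model is *feed-forward with context $k$* if its output at time $T$ depends only on $x_{T-k+1},\dots,x_T$. The main example is the truncated model
$$h^k_t=\phi_w(h^k_{t-1},x_t),\qquad h^k_{T-k}=0 .$$
We state errors in terms of hidden states. They transfer to any Lipschitz prediction function.

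A *run* is a family of trajectories $h_t(s)$, $s\in[0,1]$, started from zero at a fixed time and driven by a common random input sequence. Definition 1 applies to a run on its own time interval. Both $h$ and $h^k$ are runs.

### 3.2 Approximation during inference

One might try to compare two runs by integrating the gradient along the segment between their states. That segment leaves the data distribution, and Definition 1 says nothing about it. We instead move along the training path, bringing the runs together for one short interval of $s$ at a time.

This takes three lemmas, all proved in the appendix. Let $p>1$ and $\alpha=1-1/p$. The case $p=1$ will reduce to this one. The first lemma says that states change slowly along the path.

**Lemma 1.** For a run with $(C,\tau)$-vanishing gradients of order $p$, there are random variables $H_t$ with $\mathbb EH_t\le2L\ell C\tau$ such that $\|h_t(s)-h_t(s')\|\le H_t|s-s'|^\alpha$ for all $s,s'$.

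The main difficulty is that each input sequence could have its own exceptional value of $s$ at which gradients do not vanish. A single such value could separate the runs for the rest of training. The second lemma excludes this by turning decay on average over $s$ into decay at every $s$.

**Lemma 2.** Let $M\ge4\tau$, and let $A_1(s),\dots,A_m(s)$ be matrix functions on $[0,1]$ with products $J_{a,b}(s)$. Suppose that for all $j,s,s'$ and $0\le a\le b\le m$,
$$\|A_j(s)\|\le L,\qquad \|A_j(s)-A_j(s')\|\le M|s-s'|^\alpha,\qquad \Big(\int_0^1\|J_{a,b}\|^p ds\Big)^{1/p}\le Me^{-(b-a)/\tau}.$$
Then $\|J_{a,b}(s)\|\le M^de^{-(b-a)/(2\tau)}$ for every $s$, where $d\ge1$ depends only on $p,L,\tau$. If $p>2$, one can take $d=2p/(p-2)$.

The third lemma passes from gradients to nearby trajectories.

**Lemma 3.** Let $h,h'$ be two trajectories with the same weights and the same inputs after time $t$. Suppose the gradients along $h$ satisfy
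$$\|J_{a,b}\|\le Ze^{(b-t)/(8\tau)}e^{-(b-a)/(2\tau)}\qquad(t\le a\le b\le T).\tag{1}$$
If $\|h_t-h'_t\|\le 1/(20L\tau Z^2)$, then $\|h_b-h'_b\|\le2Ze^{-3(b-t)/(8\tau)}\|h_t-h'_t\|$ for $t\le b\le T$.

Together the lemmas show that whatever the initial model has forgotten, every later model soon forgets too.

**Proposition 1.** Let $\eta\in(0,1)$. There is an integer $R\le(2C\ell/\eta)^{D}$, with $D$ depending only on $L$ and $\tau$, with the following property. Let $h,h'$ be runs with $(C,\tau)$-vanishing gradients that start no later than $t_0$ and receive the same inputs after $t_0$. Outside an event of probability at most $\eta$, if $\|h_{t_0}(0)-h'_{t_0}(0)\|\le1/R$, then
$$\|h_t(s)-h'_t(s)\|\le e^{-(t-t_0-R)/(8\tau)}\qquad\text{for all }s\in[0,1],\ \ t_0+R\le t\le T.$$
If the gradients vanish with order $p>2$, then $R\le(LC\tau\ell/\eta)^{D_p}$, with $D_p$ depending only on $p$.

The main theorem follows by choosing the second run appropriately.

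**Theorem 1.** Suppose a training path of length $\ell$ has $(C,\tau)$-vanishing gradients, and let $\eta\in(0,1)$. There is an integer $K\le(2C\ell/\eta)^D$, with $D$ depending only on $L$ and $\tau$, such that the following hold whenever $0<\varepsilon\le 1$ and
$$K+8\tau\log(1/\varepsilon)\le k\le T .$$

**(a)** There is a measurable function $F$ such that, with probability at least $1-\eta$,
$$\big\|h_T(1)-F\big(h_{T-k}(0),x_{T-k+1},\dots,x_T\big)\big\|\le\varepsilon .$$

**(b)** If $w(0)$ is stable, $F$ can be chosen to depend only on $x_{T-k+1},\dots,x_T$.

**(c)** If $w(0)$ is stable and the inputs are stationary, then with probability at least $1-\eta$,
$$\|h_{T-j}(s)-h^k_{T-j}(s)\|\le e^{-(k-j-K)/(8\tau)}\qquad\text{for all }s\in[0,1],\ \ 0\le j\le k-K .$$
In particular, $\|h_T(s)-h_T^k(s)\|\le\varepsilon$ simultaneously at every point of training.

If the gradients vanish with order $p>2$, then $K\le(LC\tau\ell/\eta)^{D_p}$, with $D_p$ depending only on $p$.

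The context does not depend on $T$, and depends on the dimension only through the stated constants. The term $\tau\log(1/\varepsilon)$ matches, up to a constant, the bound of [8] for contractions. Instability costs the additive term $K$.

### 3.3 Approximation during training

The training theorem of [8] assumes that every point of $\Theta$ is stable. We need only one stable point. In this subsection, assume that:

- $\Theta$ is compact and convex, has diameter at most $\ell$, and contains a stable point;
- the inputs are stationary;
- $\mathbb E\|J_{a,b}\|\le Ce^{-(b-a)/\tau}$ at every $w\in\Theta$.

Let the loss $f$, which may depend on the example, be $L$-Lipschitz with $L$-Lipschitz gradient. Write $g(w)=\nabla_wf(h_T(w))$ and $g^k(w)=\nabla_wf(h^k_T(w))$. Let $\mathcal E(w)$ be the event that
$$\|h_t(w)-h^k_t(w)\|\le e^{-k/(32\tau)}\qquad\text{for all }T-\lfloor k/2\rfloor\le t\le T .$$
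The difference between two gradients involves products of three random factors, and we control only their means. We therefore compare gradients through a fractional moment.

**Lemma 4.** There is a constant $c=c(L,C,\tau)$ such that, for all $w,w'\in\Theta$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E(w')}\big(\|g(w)-g^k(w')\|^{1/3}+\|h_T(w)-h_T^k(w')\|^{1/3}\big)\Big]\le c\big(\|w-w'\|+e^{-k/(32\tau)}\big)^{1/3}.$$

Train the full and truncated models by projected stochastic gradient descent from the same point. Both use the same independent examples and the same deterministic step sizes, which may be any numbers in $[0,1]$. Call the iterates $w_i$ and $w'_i$.

**Theorem 2.** There is $D'=D'(L,C,\tau)$ such that the following holds for $\varepsilon,\eta\in(0,1)$ and $N\geq1$. If
$$(2\ell N/\eta)^{D'}+D'\log(1/\varepsilon)\le k\le T,$$
then with probability at least $1-\eta$, we have $\|w_N-w'_N\|\le\varepsilon$ and, on a fresh example, $\|h_T(w_N)-h^k_T(w'_N)\|\le\varepsilon$.

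## 4 Limits of the Approximation

### 4.1 Is it enough that typical gradients vanish?

Lyapunov exponents and moments of order $p<1$ give less weight to rare large gradients than the mean does. Those rare gradients are enough to create permanent memory.

**Proposition 2.** There are a regular model with a two-dimensional state, i.i.d. inputs, and a path of length $2$ from a stable point with the following properties.

1. For every $p\in(0,1)$, the path has vanishing gradients of order $p$, with constants independent of $T$.
2. $\mathbb E\|J_{a,b}(s)\|\le16$ for all $a,b,s$, and $J_{a,b}(1)=0$ whenever $b\ge a+2$.
3. For $T\ge2$, every function of $x_2,\dots,x_T$ differs from $h_T(1)$ by at least $1/2$ with probability at least $1/2$.

Thus vanishing gradients of order $p$ guarantee feed-forward approximation if and only if $p\ge1$.

### 4.2 How much context is needed?

For contractions, the context depends on neither $\ell$ nor $\eta$. In our setting, polynomial dependence on both is unavoidable.

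**Proposition 3.** There is an absolute constant $L$ with the following property. For all integers $\ell\ge m\ge1$, there are an $L$-regular model, stationary inputs, and a path of length $3\ell$ from a stable point with $(1,1)$-vanishing gradients, such that for $T\ge\ell2^m+m$, every model with context $k\le\ell2^{m-1}$ differs from $h_T(1)$ by at least $1/2$ with probability at least $9^{-m}/4$.

For $\ell\geq\log(1/\eta)$ and small $\eta$, the context must therefore be $\Omega(\ell\,\eta^{-0.31})$.

## 5 When does training need recurrence?

Theorem 1 leaves two sources of memory beyond the stated context. Either the memory was present at initialization, or the mean gradient failed to vanish during training.

Parity illustrates the second case. Suppose a model trained from a stable point has an $L$-Lipschitz readout that is within $1/4$ of the parity of $T$ fair bits with probability $0.9$. No function of the last $T-1$ bits beats chance. Taking $\eta=0.1$ and $\varepsilon=1/(8L)$ gives $K+8\tau\log(8L)>T-1$. In particular, any gradient bound of order $p>2$ along the path must have $LC\tau\ell\ge T^{\Omega_p(1)}$, whatever the regular architecture or optimizer.

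Three limitations remain. First, the conjecture of [8] concerns practice, and we have not tested Definition 1 experimentally. Their Figure 3 measures gradients of the loss with respect to inputs, whereas we need the full state-to-state matrix. Second, the definition includes the segments between iterates, since a step can jump over a region of large gradients. Third, for $p=1$ our exponent is large, $D=\exp(O(\tau^2\log^2L))$. We do not know whether the fully polynomial bound for $p>2$ extends to $1\le p\le2$.

## 6 Related Work

Hanson and Raginsky [6] extend the inference theorem of [8] to incrementally stable systems. Schiller et al. [12] analyze truncated training under incremental output stability along the data. Both assume that trajectories from different initial states approach each other, which is the kind of statement we derive. Schiller and Müller [13] study truncated gradients under a deterministic exponential bound on Jacobian products. Ceni et al. [2] count coexisting attracting trajectories and construct them in uniformly contracting regions.

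Contraction on average is classical for iterated random functions [3]. The closest result is that of Steinsaltz [14], who uses averaged local Lipschitz constants. He assumes independent maps and control from every point of a convex domain. We allow arbitrary dependence and need decay only at visited states. Le Jan's work [7] on random diffeomorphisms obtains finitely many attracting points from negative Lyapunov exponents, but not necessarily one.

The idea that learning a new dynamical behavior requires crossing a bifurcation or a basin boundary is due to Doya [4] and Pascanu et al. [9]; see also [10]. Eisenmann et al. [5] prove that particular bifurcations of fixed points and cycles in piecewise linear networks make gradients explode or vanish. Theorem 1 gives a quantitative necessary condition for acquiring memory under arbitrary inputs, without classifying attractors or bifurcations.

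Two of our tools are standard. Lemma 1 uses the one-dimensional Morrey inequality, and Lemma 3 is a finite-time form of the stable manifold argument of Pesin and Ruelle [11]. Following a solution along a parameter path is the classical continuation method. The new steps are Lemma 2 and the use of continuation under moment bounds in Proposition 1.

## A Proofs from Section 3

We repeatedly use $\sum_{i\ge0}e^{-i/\tau}\le\tau+1\le2\tau$.

### A.1 States change slowly along the path

*Proof of Lemma 1.* The map $s\mapsto h_t(s)$ is Lipschitz. For almost every $s$,
$$\partial_sh_t=\sum_a J_{a,t}\,\partial_w\phi_{w(s)}(h_{a-1},x_a)\,\dot w(s),$$
where $a$ ranges over the steps of the run up to $t$. Hence $\|\partial_sh_t\|\le L\ell\sum_a\|J_{a,t}\|$.

Put $H_t=(\int_0^1\|\partial_sh_t\|^pds)^{1/p}$. Minkowski's inequality gives $\mathbb EH_t\le(\mathbb EH_t^p)^{1/p}\le2L\ell C\tau$. Hölder's inequality on the interval between $s$ and $s'$ gives the bound on increments. ∎

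### A.2 Gradients vanish at every point of the path

*Proof of Lemma 2.* Define
$$y_i=e^{i/(2\tau)}\max_{b-a=i}\ \max_s\|J_{a,b}(s)\|,\qquad \kappa=\frac{p-1}{2\tau}.$$
Then $y_0=1$, and we must show $y_i\le M^d$.

Fix $b-a=i\ge1$, a point $s$, and $\delta\in(0,1]$. A subinterval of $[0,1]$ of length $\delta$ containing $s$ has a point $s'$ with $\|J_{a,b}(s')\|\le\delta^{-1/p}Me^{-i/\tau}$. By telescoping,
$$J_{a,b}(s)-J_{a,b}(s')=\sum_{j=a+1}^bJ_{j,b}(s)\big(A_j(s)-A_j(s')\big)J_{a,j-1}(s').\tag{2}$$
Each of the $i$ terms has norm at most $M\delta^\alpha e^{-(i-1)/(2\tau)}y_uy_v$ for some $u+v=i-1$. Choose $\delta^{1/p}=\vartheta e^{-i/(2\tau)}$. Since $e^{1/(2\tau)}\le2$, we obtain, for every $\vartheta\in(0,1]$,
$$y_i\le\frac M\vartheta+2M\vartheta^{p-1}\,ie^{-\kappa i}\max_{u+v=i-1}y_uy_v.\tag{3}$$

**The case $p>2$.** Let $Y=\max_iy_i$, which is finite and at least $1$. Here $ie^{-\kappa i}\le1/(e\kappa)\le\tau$. Taking $\vartheta^{p-1}=1/(4M\tau Y)$ in (3) gives
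$$Y\le M(4M\tau Y)^{1/(p-1)}+Y/2 .$$
Thus $Y^{p-2}\le(2M)^{p-1}4M\tau\le M^{2p}$.

**The case $1<p\le2$.** We take $\vartheta=1$ and show that the growth rate of $y_i$ drops each time $i$ doubles. Let $\Lambda=1+\log L$, so that $y_i\le e^{\Lambda i}$. Let $i_0=(4/\kappa)\log(16M^2/\kappa)$. Since $ie^{-\kappa i/4}\le2/\kappa$,
$$8M^2\,ie^{-\kappa i/2}\le1\qquad\text{for }i>i_0.\tag{4}$$

Let $\gamma(z)$ be $\Lambda-\frac\kappa2\log(z/i_0)$ clipped to $[0,\Lambda]$, and let $\Phi(z)=\int_0^z\gamma$. The function $\Phi$ is concave and nondecreasing, and $\gamma(z/2)-\gamma(z)\le\kappa/2$. So for $u+v\le i$,
$$\Phi(u)+\Phi(v)\le2\Phi(i/2)=\int_0^i\gamma(z/2)\,dz\le\Phi(i)+\kappa i/2.\tag{5}$$

We claim $y_i\le2Me^{\Phi(i)}$. For $i\le i_0$ this holds because $\Phi(i)=\Lambda i$. For $i>i_0$, induction and (3)–(5) give
$$y_i\le M+M\big(8M^2ie^{-\kappa i/2}\big)e^{\Phi(i)}\le2Me^{\Phi(i)}.$$
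Finally, $\gamma$ vanishes beyond $i_0e^{2\Lambda/\kappa}$, so $\Phi\le\Lambda i_0e^{2\Lambda/\kappa}$. Therefore
$$y_i\le2M\,(16M^2/\kappa)^{(4\Lambda/\kappa)e^{2\Lambda/\kappa}}\le M^d$$
with $d=\exp(O(\Lambda/\kappa))$, using $M\ge4$. ∎

### A.3 Nearby trajectories converge

*Proof of Lemma 3.* Shift time so that $t=0$. Let $q=e^{-1/(8\tau)}$ and $e_b=\|h'_b-h_b\|$. Condition (1) reads $\|J_{a,b}\|\le Zq^{3b-4a}$.

Since $\mathcal H$ is convex, $h'_b-h_b$ equals $A_b(h'_{b-1}-h_{b-1})$ up to an error of norm at most $\frac L2e_{b-1}^2$. Unrolling,
$$e_b\le Zq^{3b}e_0+\frac L2\sum_{a=1}^bZq^{3b-4a}e_{a-1}^2.$$
Assume inductively that $e_a\le2Zq^{3a}e_0$ for $a<b$. The second term is then at most
$$2LZ^3q^{3b}e_0^2\sum_{a\ge1}q^{2a-6}\le20L\tau Z^3q^{3b}e_0^2\le Zq^{3b}e_0,$$
where we used $q^{-4}\le2$ and $1/(1-q^2)\le5\tau$. This completes the induction. ∎

### A.4 Forgetting propagates along the path

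*Proof of Proposition 1.* **Reduction to $p>1$.** Suppose the gradients vanish with order $1$, and set $\theta=1/(2\tau\log L)\le1/2$. With $i=b-a$, regularity gives $\|J_{a,b}\|^\theta\le L^{\theta i}=e^{i/(2\tau)}$. Hence
$$\int_0^1\mathbb E\|J_{a,b}\|^{1+\theta}ds\le Ce^{-i/(2\tau)}\le\big(Ce^{-i/(3\tau)}\big)^{1+\theta}.$$
Both runs thus have $(C,3\tau)$-vanishing gradients of order $1+\theta$. It therefore suffices to assume $(C,\tau)$-vanishing gradients of order $p>1$ and prove the conclusion with decay rate $3/(8\tau)$.

**Most times are good.** Let $H_t,H'_t$ be given by Lemma 1 for the two runs. Let $I_{a,b}=(\int_0^1\|J_{a,b}\|^pds)^{1/p}$ for the run $h$, so that $\mathbb EI_{a,b}\le Ce^{-(b-a)/\tau}$. Put $\mu=2L\ell C\tau$ and $Q=9\mu/\eta$.

Call a time $t\ge t_0$ *good* if $H'_t\le Q$ and, for all $t\le a\le b\le T$,
$$H_b\le Q(1+b-t)^3,\qquad I_{a,b}\le Q(1+b-t)^3e^{-(b-a)/\tau}.$$
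By Markov's inequality and a union bound, $t$ is bad with probability at most
$$\frac1Q\Big(\mu+\mu\sum_{j\ge1}j^{-3}+C\sum_{j\ge1}j^{-2}\Big)\le\frac{3\mu}Q=\frac\eta3 .$$

**Gradients after a good time.** Let $t$ be good and let $t\le b\le T$. For $t<j\le b$,
$$\|A_j(s)-A_j(s')\|\le L(H_{j-1}+\ell)|s-s'|^\alpha .$$
So Lemma 2 applies to $A_{t+1},\dots,A_b$ with $M=2LQ(1+b-t)^3$. The inequality $1+z\le\beta e^{z/\beta}$, for $z\geq0$ and $\beta=24d\tau$, gives $M^d\le Ze^{(b-t)/(8\tau)}$, where
$$Z=\big(2LQ(24d\tau)^3\big)^d .$$
Hence (1) holds at every good time, for every $s\in[0,1]$.

**Continuation.** Set
$$r=\frac1{20L\tau Z^2},\qquad m=\lceil3\tau\log(4Z)\rceil,\qquad\nu=\big\lceil(4Q/r)^{1/\alpha}\big\rceil,\qquad R=2\nu m .$$
We may assume $t_0+R\le T$. Write $e_t(s)=\|h_t(s)-h'_t(s)\|$. At a good time $t$, two facts hold.

- **(i)** If $|s-s'|\le1/\nu$, then $|e_t(s)-e_t(s')|\le2Q\nu^{-\alpha}\le r/2$.
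- **(ii)** If $e_t(s)\le r$, then $e_b(s)\le2Zr\,e^{-3(b-t)/(8\tau)}$ for $t\le b\le T$, by Lemma 3. In particular, $e_b(s)\le r/2$ once $b\ge t+m$.

The time $t_0$ is bad with probability at most $\eta/3$. By Markov's inequality, more than half of the times in $[t_0,t_0+R)$ are bad with probability at most $2\eta/3$. Outside these two events, the interval contains good times $t_0<t_1<\dots<t_{\nu-1}$ spaced at least $m$ apart.

Suppose $e_{t_0}(0)\le1/R$, which is at most $r/2$. We claim that
$$e_{t_j}(s)\le r\qquad\text{for all }s\le(j+1)/\nu .$$
For $j=0$ this follows from (i). If it holds for $j$, then (ii) gives $e_{t_{j+1}}(s)\le r/2$ for $s\le(j+1)/\nu$. Applying (i) at $t_{j+1}$ gives the claim for $j+1$.

At $j=\nu-1$ the claim covers all of $[0,1]$. Since $2Zr\le1$ and $t_{\nu-1}<t_0+R$, one more application of (ii) gives the conclusion.

**The size of $R$.** We have $Q\geq L,\tau$, so the definitions give $R\le(dQ)^{O(d/\alpha)}$. For $p>2$, both $d$ and $\alpha$ depend only on $p$. After the reduction from order $1$, we have $1/\alpha=O(\tau\log L)$ and $d=\exp(O(\tau^2\log^2L))$. These are the two stated bounds. ∎

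### A.5 Proof of Theorem 1

Let $k_0=\lceil\tau\log(4L\tau R)\rceil$ and $K=R+k_0$. After enlarging $D$ and $D_p$, this satisfies the stated bounds.

**(a)** Let $V=(h_{T-k}(0),x_{T-k+1},\dots,x_T)$. Sample a second input sequence $x'$ from the conditional law of $x$ given $V$. We can write $x'=G(V,U)$, with $G$ measurable and $U$ uniform on $[0,1]$ and independent of $x$.

Let $h'$ be the run on $x'$. Since $x'$ has the same law as $x$, this run has vanishing gradients. Almost surely, the two sequences share their last $k$ inputs and $h'_{T-k}(0)=h_{T-k}(0)$. Proposition 1 with $t_0=T-k$ gives
$$\mathbb P\big(\|h_T(1)-h'_T(1)\|>\varepsilon\big)\le\eta .$$
Now $h'_T(1)$ is a function of $(V,U)$. By Fubini's theorem, some fixed value of $U$ preserves this bound, and that value defines $F$.

**(b)** Repeat the construction with $V=(x_{T-k+1},\dots,x_T)$. Stability gives $\|h_t(0)\|\le e^{-1/\tau}\|h_{t-1}(0)\|+L$, so both runs have norm at most $2L\tau$ at $s=0$. At time $t_0=T-k+k_0$, their distance at $s=0$ is at most $4L\tau e^{-k_0/\tau}\le1/R$. Apply Proposition 1 and fix $U$ as before.

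**(c)** Take $h'=h^k$. By stationarity, this run has the law of the first $k$ steps of $h$, so it has vanishing gradients. As in (b), the runs are within $1/R$ at $s=0$ and $t_0=T-k+k_0$. Proposition 1 gives the claim. ∎

### A.6 Gradient descent analysis

*Proof of Lemma 4.* Here $c$ denotes constants depending only on $L,C,\tau$. Unprimed quantities refer to the full model at $w$, and primed quantities to the truncated model at $w'$. By stationarity, both satisfy the gradient bound. Put $t_1=T-\lfloor k/2\rfloor$, and
$$\Delta=\|w-w'\|+e^{-k/(32\tau)},\qquad u_t=\|h_t-h'_t\|+\|w-w'\| .$$
Integrating along the segment from $w$ to $w'$, as in Lemma 1, gives $\mathbb E\|h_t(w)-h_t(w')\|\le2LC\tau\|w-w'\|$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E(w')}u_t]\le c\Delta\qquad(t_1\le t\le T).$$
With Jensen's inequality, this proves the bound on the states.

For the gradients, write $g=\sum_a(J_{a,T}B_a)^\top\nabla f(h_T)$ with $B_a=\partial_w\phi_w(h_{a-1},x_a)$, and likewise for $g^k$. In each sum, the terms with $a\le t_1$ have total expected norm at most $ce^{-(T-t_1)/\tau}\le c\Delta$. By Jensen's inequality they contribute at most $c\Delta^{1/3}$.

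For $a>t_1$, telescoping as in (2) bounds the difference of corresponding terms by
$$L^3\sum_{j=a+1}^T\|J_{j,T}\|\,u_{j-1}\,\|J'_{a,j-1}\|+L^2\|J'_{a,T}\|(u_{a-1}+u_T).$$
The cube root is subadditive, and Hölder's inequality gives $\mathbb E(XYZ)^{1/3}\le(\mathbb EX\,\mathbb EY\,\mathbb EZ)^{1/3}$ for nonnegative variables. So the cube root of the display, restricted to $\mathcal E(w')$, has expectation at most
$$c\,(T-a+1)\,e^{-(T-a)/(3\tau)}\Delta^{1/3}.$$
Summing over $a$ finishes the proof. ∎

*Proof of Theorem 2.* Apply Theorem 1(c) to the segment from the stable point to $w'$, with failure probability $\eta/(2N+2)$. The resulting $K$ is the same for all $w'\in\Theta$. For $D'$ large enough we have $k\ge4K$, so $\mathcal E(w')$ fails with probability at most $\eta/(2N+2)$.

Number the training examples $1,\dots,N$ and the test example $N+1$. Let $\Omega_i$ be the event that example $j$ satisfies $\mathcal E(w'_{j-1})$ for every $j\le i$. Each example is independent of the preceding iterates, so $\mathbb P(\Omega_{N+1})\ge1-\eta/2$.

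Let $\delta_i=\mathbb E[\mathbf 1_{\Omega_i}\|w_i-w'_i\|^{1/3}]$ and $\zeta=e^{-k/(96\tau)}$. Projection onto $\Theta$ is nonexpansive, and the step sizes are at most $1$. Conditioning on the first $i-1$ examples and applying Lemma 4,
$$\delta_i\le(1+c)\delta_{i-1}+c\zeta .$$
Since $\delta_0=0$, this gives $\delta_N\le(1+c)^N\zeta$. Applying Lemma 4 to the test example yields
$$\mathbb E\Big[\mathbf 1_{\Omega_{N+1}}\big(\|w_N-w'_N\|^{1/3}+\|h_T(w_N)-h_T^k(w'_N)\|^{1/3}\big)\Big]\le2(1+c)^{N+1}\zeta .$$
For $D'$ large enough, the right side is at most $\varepsilon^{1/3}\eta/2$. Markov's inequality completes the proof. ∎

## B Proofs from Section 4

Both examples use the same smooth step function. Let $\psi(y)=0$ for $y\le1/4$ and $\psi(y)=1$ for $y\ge3/4$. In between, let $\psi(y)=3z^2-2z^3$ with $z=2y-1/2$. Then $\psi'$ is Lipschitz, $0\le\psi'\le3$, and $\psi'\ge1$ on $[3/8,5/8]$. Moreover, $\psi$ preserves each side of $1/2$, and
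$$|\psi(y)-\tfrac12|\ge\min\{2|y-\tfrac12|,\tfrac12\}.\tag{6}$$

### B.1 Lower moments do not suffice

*Proof of Proposition 2.* Each input is $0$ with probability $1/2$ and uniform on $[1,2]$ otherwise. The state is $(y,z)\in\mathbb R\times[0,1]$, the weights are $(u,v)\in[0,1]^2$, and
$$\phi_{u,v}\big((y,z),x\big)=\big(u\psi(y)+v(1-z)x,\ 1\big).$$
This model is regular, and $(0,0)$ is stable. The path goes from $(0,0)$ to $(1,0)$ to $(1,1)$.

On the first leg, $y_t=0$ and every $A_t$ is zero. On the second leg, $y_1=vx_1$ and $y_{t+1}=\psi(y_t)$ for $t\ge1$. The first row of $A_t$ is $(\psi'(y_{t-1}),-vx_t)$ and its second row is zero. Thus $\|A_t\|\le4$ and, for $b>a$,
$$J_{a,b}=\Big(\prod_{t=a+1}^{b-1}\psi'(y_t)\Big)A_{a+1}.$$

Suppose $b\ge a+2$ and $J_{a,b}\ne0$. Then $|y_{b-1}-\frac12|<\frac14$, and (6) gives $|y_t-\frac12|<2^{t-b-1}$ for $1\le t<b$. This has two consequences. First, $|y_1-\frac12|<2^{-b}$, which forces $v>1/8$. Second, $\psi'(y_t)\ge1$ for $1\le t\le b-2$, so
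$$\|J_{a,b}\|\le4\,(\psi^{\circ(b-1)})'(y_1).$$

For $v>1/8$, the law of $y_1$ has density at most $4$ apart from its atom at zero, where the derivative vanishes. The derivative of $\psi^{\circ(b-1)}$ is nonnegative and integrates to $1$. Hence $\mathbb E\|J_{a,b}\|\le16$ and $\mathbb P(J_{a,b}\ne0)\le8\cdot2^{-b}$. Hölder's inequality gives, for $p<1$,
$$\mathbb E\|J_{a,b}\|^p\le16^p(8\cdot2^{-b})^{1-p}\le16\cdot2^{-(1-p)(b-a)}.$$
Lags $0$ and $1$ are covered by $\|J_{a,b}\|\le4$.

At the endpoint, $y_1\in\{0\}\cup[1,2]$. So $J_{a,b}=0$ for $b\ge a+2$, and $y_T=\mathbf 1[x_1\ne0]$ for $T\ge2$. This is a fair bit independent of $x_2,\dots,x_T$. ∎

### B.2 The context must be polynomial

*Proof of Proposition 3.* Let $P=\ell2^m$. The input is $x_t=(z,c_t,\xi_t)$, with three independent components:

- $z$ is a bit, constant in time, equal to $1$ with probability $9^{-m}$;
- $c_t=(c_0+t)\bmod P$ is a clock with uniform $c_0$;
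- the $\xi_t$ are independent fair bits.

These inputs are stationary. The state is $(q^1,\dots,q^m,y)\in[0,1]^{m+1}$, and the weights are $(u,v)\in[0,m]\times[-1,\ell]$. With $\rho=zu/m$, define
$$q^1_t=\rho\,\psi\big(\tfrac12+v-2^{-m}c_{t+m}\big),\qquad q^j_t=\rho\,\psi(q^{j-1}_{t-1})\quad(2\le j\le m),$$
$$y_t=\begin{cases}\xi_t&\text{if }c_t=0,\\ \rho\,\psi(q^m_{t-1})\,\psi(y_{t-1})&\text{otherwise.}\end{cases}$$
Note that $c_{t+m}$ is a function of $c_t$. The state Jacobian is bidiagonal with bounded Lipschitz entries, and $\|\partial_u\phi\|\le\sqrt{m+1}/m$. So the model is regular with an absolute constant.

The path goes from the stable point $(0,-1)$ to $(m,-1)$ to $(m,\ell)$. Its length is $m+\ell+1\le3\ell$. On the first leg, and whenever $z=0$, all the $q^j_t$ vanish and $A_t=0$.

Consider the second leg with $z=1$. The gate $\gamma_t=\psi(q^m_{t-1})$ is zero for $t\le m$. For $t>m$,
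$$\gamma_t=\psi^{\circ(m+1)}\big(\tfrac12+v-2^{-m}c_t\big).$$
By (6), this equals $1$ if $c_t\le2^mv-\frac12$ and $0$ if $c_t\ge2^mv+\frac12$. So whenever $0<\gamma_t<1$, either $c_{t+1}=0$ or $\gamma_{t+1}=0$, and $y_t$ is overwritten at the next step. By induction, $y_t\in\{0,1\}$ at all other times, and there $\psi'(y_t)=0$. In either case $\partial y_{t+1}/\partial y_t=0$.

Thus $A_t$ is a weighted shift on $m+1$ coordinates, with weights at most $3$. Products of more than $m$ such matrices vanish. For $1\le i=b-a\le m$,
$$\mathbb E\|J_{a,b}\|\le9^{-m}3^i\le e^{-i}.$$
So the path has $(1,1)$-vanishing gradients.

At the endpoint, if $z=1$ then $\gamma_t=1$ for all $t>m$. Hence $y_T=\xi_{T-c_T}$ for $T\ge P+m$. If $k\le P/2$, the event $\{z=1,\ c_T\ge k\}$ has probability at least $9^{-m}/2$. On this event, $y_T$ is a fair bit independent of the last $k$ inputs. Any function of those inputs therefore errs by at least $1/2$ with conditional probability at least $1/2$. ∎
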